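# One Example Determines a Symbolic Kolmogorov–Arnold Neural Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov–Arnold Neural Operator (KANO) has been observed to generalize outside its training distribution and to recover governing equations in closed form. We prove that one example suffices for *symbolic* KANOs. These networks have real-analytic activations and untruncated symbols that are polynomial or trigonometric polynomial in position and analytic in frequency, including at infinity. Their non-polynomial activations must receive constant arguments at zero input.

On the torus we give one explicit smooth input with the following property: two symbolic KANOs, of any depths and widths, whose outputs on it agree on some open set are equal on all smooth inputs. Almost every nondegenerate smooth random input has the same property for all networks over a given countable library of parametrized functions, on the torus or with Schwartz inputs on $\mathbb R^d$. For an analytic model with $q$ parameters, $2q+1$ values of that one output suffice, with Hölder stability on compact parameter boxes. No finite training set identifies Fourier neural operators of unrestricted width. Finally, for single-channel networks with symbols of positive order, under explicit normalization and nondegeneracy conditions, the example determines the depth and every layer up to linear changes of variable.

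## 1 Introduction

A model fitted to data is useful as a physical law if it stays correct on new inputs and if its internal formulas have a meaning. Lee et al. (2025) designed KANO for these two purposes. It combines pseudo-differential layers with Kolmogorov–Arnold networks (KANs; Liu et al., 2024). After training on 2000 pairs from three function families, it was accurate on three other families and recovered the governing equations. The Fourier Neural Operator (FNO; Li et al., 2021) degraded on the same test. Lee et al. call their goal *universal generalization*. Their theorems concern approximation, so two questions remain. When must a network that fits the data be correct on all inputs? When must its layers be the true ones?

Existing answers to the first question rely on linearity, locality or a finite-dimensional state. Linear families of symbols can be recovered by random probing (Chiu & Demanet, 2012), and linear pseudo-differential operators have known learning rates (Chen & Sanz-Alonso, 2026). A local differential equation can be identified from one sufficiently rich solution, since each point supplies a sample of a function of finitely many derivatives (Scholl et al., 2022; He et al., 2024). The closest precedent is the theory of universal inputs for analytic control systems (Sussmann, 1979; Sontag & Wang, 2008), where an ordinary differential equation links the derivatives of the output to those of the input. For a general analytic model with $q$ parameters, Sontag (2002) shows that $2q+1$ experiments suffice. A deep KANO is nonlinear and nonlocal, and it generally has no finite-dimensional state.

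On the second question, Fefferman (1994) recovered generic deep tanh networks from their full input–output maps. Smith & Rugh (1974) and Boyd & Chua (1983) proved uniqueness for certain cascades of time-invariant filters and static nonlinearities. Li & Li (2026) study the separation of a Fourier multiplier from a local nonlinearity using one-step prediction maps. These results start from a whole map, not from one example.

We make three contributions.

- First, we show that one example determines a symbolic KANO among all symbolic KANOs, whatever their depth and width (Theorem 1). Neither network needs to be generic. The output may be observed on an arbitrarily small open set. For a fixed analytic model, finitely many output values control the error on every bounded set of inputs (Corollary 1).
- Second, we identify what fails for FNO. Its truncated kernels have finite rank, and no finite training set identifies FNOs of unrestricted width (Proposition 1).
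- Finally, we show that the example determines each layer of a single-channel KANO of positive order, under explicit conditions on the target (Theorem 2).

To our knowledge, Theorem 1 is the first one-example theorem for nonlinear pseudo-differential networks of arbitrary architecture. It concerns what the data determine, and makes no claim about the convergence of training.

## 2 Background

### 2.1 Fourier and Kolmogorov–Arnold Neural Operators

We treat two settings together. Inputs are real and may have several channels.

| Domain $\Omega$ | Input space $E$ | Coefficient algebra $\mathcal C$ |
|---|---|---|
| $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ | smooth functions | trigonometric polynomials |
| $\mathbb R^d$ | Schwartz functions | polynomials |

Write $D=-i\nabla$. An FNO layer is $a\mapsto\sigma(Wa+R(D)a)$, where $R$ is supported on finitely many modes. A KANO $G$ maps $a_0=u$ to $G(u)=a_L$ through
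$$
z_j=\mathrm{Op}(p_j)\,a_{j-1},\qquad a_j=\Phi_j(z_j,a_{j-1}),\qquad j=1,\dots,L. \tag{1}
$$
Here $\Phi_j$ acts pointwise and $\mathrm{Op}$ is Kohn–Nirenberg quantization, so $\mathrm{Op}(c(x)m(\xi))=c(x)m(D)$. We allow any number of channels in each layer.

### 2.2 Symbolic KANO

**Admissible symbols.** A multiplier $m:\mathbb R^d\to\mathbb C$ is *admissible* if it is real-analytic and, for some $\mu\in\mathbb R$, the function
$$
(t,\omega)\longmapsto t^{\mu}m(\omega/t),\qquad t>0,\quad |\omega|=1,
$$
extends real-analytically across $t=0$. Examples are polynomials, $(b^2+|\xi|^2)^{s}$ for $b\neq0$ and any real $s$, and reciprocals of elliptic polynomials without real zeros.

An *admissible symbol* is a finite sum $p(x,\xi)=\sum_r c_r(x)m_r(\xi)$ with $c_r\in\mathcal C$ and $m_r$ admissible. For large $|\xi|$ it is a convergent sum of homogeneous terms. The highest nonzero term is its *principal symbol*, whose degree is its *order*. The symbol is *real* if $p(x,-\xi)=\overline{p(x,\xi)}$.

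**Symbolic networks.** The network (1) is a *symbolic KANO* if:

1. each $p_j$ is a matrix of real admissible symbols;
2. each $\Phi_j$ is real-analytic on its whole Euclidean space;
3. at $u=0$, the arguments of every non-polynomial $\Phi_j$ are constant in $x$.

Condition 3 is automatic if the hidden activations vanish at the origin, if all activations are polynomial, if the symbols do not depend on $x$, or if $L=1$. The activations may be KANs with analytic edges, or MLPs with tanh, SiLU or GELU units.

**Libraries.** A *library* is a countable collection of families of analytic activations $\Phi_\theta$ and admissible multipliers $m_\theta$, including all polynomials. Each family is jointly smooth in its argument and in a parameter $\theta$ ranging over an open subset of a Euclidean space. Each derivative of $m_\theta(\xi)$ is polynomially bounded in $\xi$, locally uniformly in $\theta$. A network *over the library* may use any of these functions, any parameter values and any coefficients in $\mathcal C$. In particular, fractional exponents may be trainable.

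**Random inputs.** A random input is *nondegenerate* if it is an almost surely convergent series $\sum_k t_kh_k$ in $E$, where the $h_k$ have dense span and the $t_k$ are independent real random variables with densities. An example is the periodic Gaussian field with squared-exponential spectrum.

## 3 Theoretical Analysis on FNO's Finite-Rank Bottleneck

One output function contains infinitely many numbers, so one might expect it to determine any finite model. The next example shows that this is false. It uses the averaging layers of Lanthaler et al. (2023).

**Proposition 1 (No finite training set identifies FNO).** *Let $\sigma$ be real-analytic and not a polynomial. For any smooth scalar inputs $u_1,\dots,u_n$ on $\mathbb T^d$, there is a nonzero two-layer FNO that vanishes on all of them. It has width $n+1$, one retained mode, and affine lifting and projection.*

*Proof.* The functions $\sigma(wt+b)$ span an infinite-dimensional space. Choose $n+1$ of them that are linearly independent modulo constants, and set
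$$
H(u)=\sum_{k=0}^n c_k\int_{\mathbb T^d}\sigma(w_ku+b_k)\,dx.
$$
Some $c\ne0$ solves the $n$ equations $H(u_i)=0$. Then $u\mapsto\sigma(H(u))-\sigma(0)$ is the required FNO. It is nonzero because $H$ is a nonconstant continuous function on constant inputs. ∎

The nonlocal part of this network has rank one, so each example tests only one combination of its weights. We will show that a symbolic KANO cannot build such a component, even through cancellations among many layers.

## 4 One Example Determines a Symbolic KANO

### 4.1 KANO's One-Shot Generalization

Let $(\omega_k,\mathbf v_k)_{k\ge1}$ list every pair consisting of a nonzero vector of $\mathbb Z^d$ and a channel basis vector infinitely often, with $|\omega_k|\le k$. Define a smooth input on $\mathbb T^d$ by
$$
u^\circ(x)=\sum_{k\ge1}\lambda_k^{-k}\cos(\lambda_k\,\omega_k\cdot x)\,\mathbf v_k,\qquad \lambda_k=2^{k!}. \tag{2}
$$
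An input $u^*$ *identifies* a class of networks if, for all $G,\tilde G$ in the class and every nonempty open $B\subset\Omega$,
$$
G(u^*)=\tilde G(u^*)\ \text{on }B\quad\Longrightarrow\quad G(u)=\tilde G(u)\ \text{on }\Omega\text{ for every }u\in E.
$$

**Theorem 1 (Universal generalization from one example).**

*(a) On $\mathbb T^d$, the input $u^\circ$ identifies the class of all symbolic KANOs.*

*(b) On $\mathbb T^d$ or $\mathbb R^d$, fix a library. A nondegenerate random input almost surely identifies the class of all symbolic KANOs over that library.*

In (b), a single event of probability one serves all architectures and all parameter values. Both networks may be chosen after the input is seen.

*Sketch of proof.* Linearize a network in the direction $e^{i\lambda\omega\cdot x}$ and expand in powers of $\lambda$. Each coefficient is again a network. For a pre-activation $\mathrm{Op}(p)g$, the outer operator becomes local in this expansion, so the coefficients have smaller depth. Admissibility ensures that they detect every linear relation among the true derivatives of the pre-activations.

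The independence of the pre-activations is therefore governed by a determinant of smaller depth. By induction, this determinant does not vanish on the example. If a network vanishes on the example, so do all its high-frequency coefficients. Inverting the determinant turns this into the vanishing of its entire Taylor series. See Appendices A.2–A.4. ∎

The use of derivations to prove independence follows differential algebra (Ax, 1971) and nonlinear observability theory. The new ingredients are the reduction of depth and the passage from asymptotic to exact relations.

**Corollary 1 (Finite data and approximate fits).** *Let $G_\theta$ be symbolic KANOs of a fixed architecture over a library, with $\theta$ in an open set $\Theta\subset\mathbb R^q$. Assume that $G_\theta(u)(x)$ is real-analytic in $\theta$. Let $u^*$ be an identifying input from Theorem 1. Every nonempty open $B\subset\Omega$ contains points $x_1,\dots,x_{2q+1}$ such that*
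$$
\delta(\theta,\theta')=\max_i|G_\theta(u^*)(x_i)-G_{\theta'}(u^*)(x_i)|
$$
*vanishes only if $G_\theta=G_{\theta'}$. For each compact box $K\subset\Theta$ there is $\tau>0$ such that, for every bounded $\mathcal B\subset E$ and compact $Q\subset\Omega$, some $C$ satisfies*
$$
\sup_{u\in\mathcal B,\ x\in Q}|G_\theta(u)(x)-G_{\theta'}(u)(x)|\le C\,\delta(\theta,\theta')^{\tau}\qquad(\theta,\theta'\in K).
$$

*Sketch of proof.* Theorem 1 lets us run the dimension count of Sontag (2002) within a single output. The Łojasiewicz inequality then gives stability. See Appendix A.5. ∎

The constants $C$ and $\tau$ depend on the input and the model, and the proof does not estimate them.

**Remark 1 (Scope).** On the circle, averaging has symbol $1-\operatorname{sgn}^2\xi$, and also symbol $e^{-\xi^2}\sin(\pi\xi)/(\pi\xi)$. By the argument of Proposition 1, neither analyticity at finite frequencies nor analyticity at infinity can simply be dropped. The same obstruction affects KANOs with truncated symbols. Spline activations can be changed outside the range visited by the example. Finally, a trigonometric polynomial cannot be an identifying input, because a nonzero differential operator annihilates it. We do not know whether Condition 3 is necessary.

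### 4.2 KANO's Layerwise Identifiability

Equal operators need not have equal layers. We now consider the narrow architecture that Lee et al. use for symbolic recovery.

Call a symbolic KANO a *chain* if all $z_j,a_j$ are scalar, every $p_j$ has positive order, $\partial_z\Phi_j\not\equiv0$, and $\Phi_j(0,0)=0$ for $j<L$. Call an activation $\Phi(z,a)$ *curved* if the Jacobian of
$$
(z,a)\longmapsto\bigl(\Phi,\ \Phi_{zz}/\Phi_z^2\bigr)
$$
is not identically zero where $\Phi_z\ne0$.

For a one-layer KAN $\Phi=\phi(z)+\psi(a)$, this Jacobian is $-\psi'(\phi''/\phi'^2)'$. The equation $\phi''=c\phi'^2$ has only affine solutions on all of $\mathbb R$. Hence $\Phi$ is curved exactly when $\phi$ is not affine and $\psi$ is not constant.

**Theorem 2 (The example determines every layer).** *Let $G,\tilde G$ be chains of depths $L,\tilde L$. Assume that:*

- *for $j\ge2$, $\Phi_j$ is curved and the principal symbol of $p_j$ is not linear in $\xi$;*
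- *either $\Phi_1$ is curved or $\tilde L\le L$.*

*Suppose $G=\tilde G$, as holds whenever they agree on an example that identifies them. Then $L=\tilde L$, and there are real constants $\beta_j$, $\alpha_j\ne0$ and $s_j\neq0$, with $s_0=s_L=1$, such that*
$$
\tilde p_j=\alpha_jp_j+\beta_j,\qquad 
\tilde\Phi_j\bigl(s_{j-1}(\alpha_jz+\beta_ja),\ s_{j-1}a\bigr)=s_j\Phi_j(z,a). \tag{3}
$$
*In particular, $\tilde a_j=s_ja_j$ on every input.*

Every change of the form (3) preserves the operator, so the remaining ambiguity is unavoidable.

*Sketch of proof.* Two high-frequency derivatives of the output reveal $\Phi_{zz}/\Phi_z^2$ in the last layer. Curvature then gives the last hidden state up to a pointwise change of variable. The next term of the symbol expansion forces this change to be linear. We remove the layer and repeat. See Appendix A.6. ∎

**Remark 2 (The hypotheses exclude real ambiguities).** If a layer uses $\partial_x$, the chain rule absorbs any analytic diffeomorphism of the preceding hidden state that fixes $0$. Without curvature, take $P=\mathrm{Op}(p)$ and $b=\sinh(Pu)$. The identity
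$$
\sigma\bigl(P(u+\sinh(Pu))\bigr)=\sigma\bigl(Pb+\operatorname{arsinh}b\bigr)
$$
gives two chains whose hidden states are not proportional.

## 5 Consequences for the KANO Benchmarks

On $\mathbb R$, the three synthetic operators of Lee et al. are
$$
x^2f-f'',\qquad xf'+f'',\qquad f^3+xf'+f''.
$$
Each is a one-layer chain. The right-hand sides of their two Schrödinger equations are one-layer symbolic KANOs with two real channels.

By Theorem 1(b), one exact input–output pair with a nondegenerate random input determines each of these operators among all symbolic KANOs over a fixed library. This includes competitors that are nonlocal and arbitrarily deep. For an evolution equation $\partial_tu=G(u)$, the initial state and its velocity on a small window form such a pair. By Theorem 2, a one-layer chain that fits a synthetic example also has the correct symbol and activation, up to (3).

The exponentiated symbols of Q-KANO, such as $e^{-i\Delta T\xi^2/2}$, are not admissible and are not covered.

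## 6 Conclusion

For symbolic KANOs, an exact fit on one suitable example forces correctness on every input, regardless of model size. For the chains of Theorem 2, it also forces the correct layers. The reason is that admissible symbols tie low frequencies to high frequencies, and this link survives nonlinear composition. Effective stability constants, general analytic dependence on position, and oscillatory symbols remain open.

## References

- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- S. Boyd and L. Chua. Uniqueness of a basic nonlinear structure. *IEEE Trans. Circuits Syst.* 30, 1983.
- J. Chen and D. Sanz-Alonso. Convergence rates for learning pseudo-differential operators. arXiv:2601.04473, 2026.
- J. Chiu and L. Demanet. Matrix probing and its conditioning. *SIAM J. Numer. Anal.* 50, 2012.
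- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- Y. He, H. Zhao and Y. Zhong. How much can one learn a partial differential equation from its solution? *Found. Comput. Math.* 24, 2024.
- S. Lanthaler, Z. Li and A. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- J. Lee, Z. Liu, X. Yu, Y. Wang, H. Jeong, M. Y. Niu and Z. Zhang. KANO: Kolmogorov–Arnold Neural Operator. arXiv:2509.16825, 2025.
- J. Li and J. Li. Exponential-Nemytskii neural operators: Learning field evolution across step sizes. arXiv:2610.39041, 2026.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756, 2024.
- P. Scholl, A. Bacho, H. Boche and G. Kutyniok. Symbolic recovery of differential equations: The identifiability problem. arXiv:2210.08342, 2022.
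- W. Smith and W. Rugh. On the structure of a class of nonlinear systems. *IEEE Trans. Automat. Control* 19, 1974.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- E. Sontag and Y. Wang. Uniformly universal inputs. In *Analysis and Design of Nonlinear Control Systems*, Springer, 2008.
- H. Sussmann. Single-input observability of continuous-time systems. *Math. Systems Theory* 12, 1979.

# Appendix

## A Proofs

### A.1 Notation and preliminaries

Write $e_\xi(x)=e^{i\xi\cdot x}$, with $\xi\in\mathbb Z^d$ on the torus. An exponential used as an input is placed in one channel, whose index we suppress. A *test function* is a complex function in $C^\infty(\mathbb T^d)$ or $\mathcal S(\mathbb R^d)$. The derivative $dF(u)[h]$ is extended complex-linearly in $h$. The parameter $\lambda$ tends to infinity through integers.

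**Multipliers.** An admissible multiplier with exponent $\mu$ satisfies $|\partial^\gamma m(\xi)|\le C_\gamma\langle\xi\rangle^{\mu-|\gamma|}$. The span $\mathcal M$ of the admissible multipliers is closed under products, derivatives and $m\mapsto\overline{m(-\,\cdot)}$. It is also closed under real translations, since
$$
\frac\omega t+\eta=\frac{\omega'}{t'},\qquad t'=\frac{t}{|\omega+t\eta|},\quad \omega'=\frac{\omega+t\eta}{|\omega+t\eta|},
$$
and this substitution is analytic across $t=0$. We use the following property.

> **(Q)** If $m\in\mathcal M$ and $m(\lambda\omega)=O(\lambda^{-\infty})$ for every $\omega\in\mathbb Z^d\setminus\{0\}$, then $m=0$.

Indeed, every homogeneous term of $m$ vanishes on a dense set of directions. The expansion converges, so $m$ vanishes for large $|\xi|$, and hence everywhere by analyticity.

**Functions of polynomial growth.** On the torus put $\mathcal O=\mathcal O_N=C^\infty(\mathbb T^d)$. On $\mathbb R^d$ let $\mathcal O_N$ be the Fréchet space with seminorms $\sup_x\langle x\rangle^{-N}|\partial^\gamma f|$, and put $\mathcal O=\bigcup_N\mathcal O_N$. Continuity on $\mathcal O$ will mean continuity from each $\mathcal O_N$ into some $\mathcal O_{N'}$.

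Pointwise multiplication is continuous. If the derivatives of $m$ are polynomially bounded, then $m(D)$ is continuous on each $\mathcal O_N$. To see this, write $m(D)=K*(1-\Delta)^M$. For large $M$, finitely many of the bounds on $m$ control $\int\langle x\rangle^N|K|$.

By cutoff, each element of $\mathcal O_N$ is a limit of test functions in $\mathcal O_{N+1}$. By Fourier inversion, each test function is a limit in $\mathcal O_1$ of finite sums of exponentials. Thus *a continuous multilinear form on $\mathcal O$ vanishes on test functions if and only if it vanishes on exponentials.*

**Expansions.** We write $A_\lambda\sim\sum_\nu\lambda^\nu A_\nu$ for an asymptotic expansion in a fixed $\mathcal O_N$, with $\nu$ in finitely many progressions $\mu-\mathbb N$. For such $A_\lambda$, admissible $m$ and $\omega\in\mathbb Z^d\setminus\{0\}$,
$$
e_{-\lambda\omega}\,m(D)(e_{\lambda\omega}A_\lambda)=m(\lambda\omega+D)A_\lambda\sim\sum_\gamma\frac{\partial^\gamma m(\lambda\omega)}{\gamma!}\,D^\gamma A_\lambda. \tag{4}
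$$
By Peetre's inequality, the Taylor remainder of order $J$ of $m(\lambda\omega+\eta)$, and each of its $\eta$-derivatives, is $O(\lambda^{\mu-J})$ times a polynomial in $|\eta|$. This proves (4). Each $\partial^\gamma m(\lambda\omega)$ has its own expansion in powers of $\lambda$. Hence each coefficient of (4) is a finite linear combination of the functions $D^\gamma A_\nu$.

### A.2 The algebra of networks

For Theorem 1(a), allow all analytic activations and admissible multipliers. For (b), allow those in the library, after closing it under $m\mapsto\xi_jm$ and $m\mapsto\overline{m(-\,\cdot)}$. The enlarged library is still countable.

Let $\mathcal N_0=\mathcal C$, regarded as operators independent of $u$. For $\ell\ge1$, a *variable of depth $\ell$* is an operator
$$
y=\operatorname{Re}\sum_i\mathrm{Op}(p_i)\bigl(g_i-g_i(0)\bigr). \tag{5}
$$
The sum is finite, each $p_i$ uses allowed multipliers, and each $g_i$ is an input channel or belongs to $\mathcal N_{\ell-1}$. Let $\mathcal N_\ell$ be the complex algebra, under pointwise multiplication, generated by $\mathcal C$, the variables of depth $\ell$, and all
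$$
(\partial^\gamma\Phi)(y_1+b_1,\dots,y_n+b_n).
$$
Here $\Phi$ is a component of an allowed activation, the $y_i$ are variables of depth $\ell$, and $b_i\in\mathbb R$. Put $\mathcal N=\bigcup_\ell\mathcal N_\ell$.

By induction, the $\mathcal N_\ell$ increase and are closed under conjugation and $x$-differentiation. We may therefore remove $\operatorname{Re}$ from (5) by adding conjugate terms. For $F\in\mathcal N$, we have $F(0)\in\mathcal C$, and $F(u)-F(0)$ is a test function. The chain rule expresses $dF(u)$ through operators $\mathrm{Op}(p)$ and multiplication by elements of $\mathcal O$. So $dF(u)$ extends continuously, and uniquely, to $\mathcal O$.

*Every output channel of a symbolic KANO with allowed ingredients lies in $\mathcal N$.* Inductively, each argument of $\Phi_j$ is $y+b$, where $y$ is a variable of depth $j$ and $b\in\mathcal C$ is its value at zero input. By Condition 3, either $\Phi_j$ is polynomial or these $b$ are constants. In both cases the components of $a_j$ lie in $\mathcal N_j$.

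A *tree* is a multilinear operator formed from its arguments by finitely many sums, products and admissible operators $\mathrm{Op}(p)$. We have $m(D)e_k=e_k\,m(D+k)$ and $[m(D),x_j]=-i(\partial_jm)(D)$ as operators. Hence every tree satisfies, for fixed $\eta_1,\dots,\eta_k$,
$$
T[e_{\eta_1},\dots,e_{\eta_k},e_\xi](x)=e_{\eta_1+\dots+\eta_k+\xi}(x)\sum_rc_r(x)m_r(\xi), \tag{6}
$$
with a finite sum, $c_r\in\mathcal C$ and $m_r\in\mathcal M$.

**Lemma 1 (Unique continuation).** *Let $F\in\mathcal N$.*

1. *For $u,h_1,\dots,h_k\in E$, the value $F(u+\sum t_ih_i)(x)$ is real-analytic in $t\in\mathbb R^k$.*
2. *For $k\ge1$, $d^kF(0)$ is a tree.*
3. *If $F(u)(x)=0$ on a nonempty open subset of $E\times\Omega$, then $F=0$.*

*Proof.* Near a real $t$, we show inductively that each variable extends holomorphically in $t$ with values in the test functions. Its range at that real $t$ has compact closure. Each activation extends holomorphically near the corresponding compact set, so composition preserves holomorphy. Products and operators $\mathrm{Op}(p)$ preserve it too. This proves (1).

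All variables vanish at $u=0$, so all derivatives of activations are constants there. The chain rule gives (2).

In (3), part (1) gives a ball on which $F(u)$ vanishes for all $u$. Then $F(0)$ and every $d^kF(0)[e_{\eta_1},\dots,e_{\eta_k}]$ vanish on this ball. They are analytic in $x$ by (6), so they vanish everywhere. Thus the Taylor series of $F$ at $0$ is zero, and (1) gives $F=0$. ∎

**Lemma 2 (High-frequency derivatives reduce depth).** *For $F\in\mathcal N_\ell$, $\omega\in\mathbb Z^d\setminus\{0\}$ and each input channel, there is an expansion*
$$
e_{-\lambda\omega}\,dF(u)[e_{\lambda\omega}]\sim\sum_\nu\lambda^\nu\,(X_{\omega,\nu}F)(u),\qquad X_{\omega,\nu}F\in\mathcal N_\ell. \tag{7}
$$
*If $y$ is a variable of depth $\ell$, then $X_{\omega,\nu}y\in\mathcal N_{\ell-1}$. For $u=\sum t_iu_i$, the expansion may be differentiated in $t$.*

*Proof.* The expansion is immediate for $\mathcal C$ and for input channels. Suppose it holds on $\mathcal N_{\ell-1}$. Differentiate (5) and apply (4). Each coefficient is a finite $\mathcal C$-linear combination of terms $D^\gamma X_{\omega,\nu}g_i$, and so lies in $\mathcal N_{\ell-1}$. The product and chain rules then give (7) on $\mathcal N_\ell$. The same induction works with all $t$-derivatives, since the operators in (4) do not depend on $t$. ∎

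Let $\mathcal X$ be the set of all maps $X_{\omega,\nu}$, over all channels, with absent coefficients set to zero. Asymptotic coefficients are unique. Hence each $X\in\mathcal X$ is a well-defined $\mathcal C$-linear derivation of $\mathcal N$ and obeys the chain rule.

**Lemma 3 (Asymptotic relations are exact).** *Let $C_j,F_j\in\mathcal N$ be finitely many operators. If $\sum_jC_j\,XF_j=0$ in $\mathcal N$ for every $X\in\mathcal X$, then*
$$
\sum_jC_j(u)\,dF_j(u)[h]=0\qquad\text{for all }u,h\in E.
$$

*Proof.* Call the left side $R(u)[h]$. By Lemma 1(2), its $k$-th derivative in $u$ at $0$ is a tree $R_k[u_1,\dots,u_k,h]$. By (4), for all $u_i\in\mathcal O$, the function
$$
e_{-\lambda\omega}R_k[u_1,\dots,u_k,e_{\lambda\omega}]
$$
has an expansion whose coefficients are continuous and multilinear in the $u_i$. For $u_i\in E$, Lemma 2 identifies these coefficients with derivatives of $\sum_jC_jXF_j$, so they vanish. They therefore vanish for $u_i=e_{\eta_i}$ too.

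Fix $x$ and the $\eta_i$. The element of $\mathcal M$ in (6) is then $O(\lambda^{-\infty})$ on each lattice ray, and (Q) shows that it is zero. Thus $R_k=0$ for every $k\ge0$. Since $R(tu)[h](x)$ is analytic in $t\in\mathbb R$, we obtain $R=0$. ∎

### A.3 The induction on depth

Call $u^*\in E$ *probing* if, for all $F\in\mathcal N$, all $X\in\mathcal X$ and all balls $B$,
$$
F(u^*)|_B=0\quad\Longrightarrow\quad (XF)(u^*)|_B=0.
$$

**Lemma 4 (Probing inputs identify).** *If $u^*$ is probing, $F\in\mathcal N$ and $F(u^*)$ vanishes on a ball $B$, then $F=0$.*

*Proof.* The set $I=\{F\in\mathcal N:F(u^*)|_B=0\}$ is an ideal preserved by $\mathcal X$. We prove $I\cap\mathcal N_\ell=\{0\}$ by induction. For $\ell=0$ this follows from analyticity in $x$. Now let $F\in I\cap\mathcal N_\ell$. It is a $\mathcal C$-linear combination of analytic functions of finitely many variables $y_1,\dots,y_n$ of depth $\ell$.

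**Step 1: Choose independent variables.** Consider the matrix $(Xy_j)$ with rows indexed by $X\in\mathcal X$. Let $r$ be the largest size of a minor that is nonzero in $\mathcal N$. After renumbering, choose such a minor
$$
\Delta=\det A,\qquad A=(X_iy_j)_{i,j\le r}.
$$
If $r=0$, put $\Delta=1$. Define derivations $Z_i=\sum_l\operatorname{adj}(A)_{il}X_l$, so that $Z_iy_j=\Delta\delta_{ij}$ for $i,j\le r$.

Border $A$ with the row $X$ and the column $j$. The resulting determinant vanishes, which gives
$$
\Delta\,Xy_j=\sum_{i\le r}(Z_iy_j)\,Xy_i\qquad(X\in\mathcal X,\ j\le n).
$$
By Lemma 3,
$$
\Delta\,dy_j=\sum_{i\le r}(Z_iy_j)\,dy_i. \tag{8}
$$

**Step 2: The minor survives on the example.** Lemma 2 gives $\Delta\in\mathcal N_{\ell-1}$. Since $\Delta\ne0$, the induction hypothesis shows that
$$
B'=\{x\in B:\Delta(u^*)(x)\ne0\}
$$
is a nonempty open set. Fix $x\in B'$, and put $\mathcal U=\{u\in E:\Delta(u)(x)\ne0\}$. By evaluation at $x$, we regard operators as scalar functions on $\mathcal U$.

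The forms $dy_1,\dots,dy_r$ are linearly independent at each point of $\mathcal U$. Indeed, testing a linear relation on exponentials and taking coefficients in (7) gives the same relation among the columns of $A$.

**Step 3: Differentiate in these variables.** Extend the derivations to fractions $H=F'/\Delta^k$, $F'\in\mathcal N$, by the quotient rule. Set $\partial_i=\Delta^{-1}Z_i$. Call $H$ *subordinate* if $dH$ lies in the span of $dy_1,\dots,dy_r$ everywhere on $\mathcal U$. By (8) and the chain rule, $F$ is subordinate.

Suppose $dH=\sum_iH_i\,dy_i$. Taking coefficients in (7) gives $XH=\sum_iH_i\,Xy_i$ for all $X$. Thus $H_i=\partial_iH$, and
$$
dH=\sum_{i\le r}(\partial_iH)\,dy_i. \tag{9}
$$
Symmetry of second derivatives gives $\sum_i d(\partial_iH)\wedge dy_i=0$. Wedging with all $dy_j$, $j\ne i$, yields
$$
d(\partial_iH)\wedge dy_1\wedge\dots\wedge dy_r=0.
$$
Hence $\partial_iH$ is subordinate too. Therefore (9) holds for every $H=\partial_{i_1}\cdots\partial_{i_k}F$.

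**Step 4: The Taylor series vanishes.** Each such $H$ has a numerator in $I$, because
$$
\partial_i(F'/\Delta^k)=\frac{\Delta\,Z_iF'-kF'Z_i\Delta}{\Delta^{k+2}}
$$
and $I$ is an ideal preserved by the $Z_i$. So every such $H$ vanishes at $u^*$.

Take any $h\in E$. Repeated use of (9) writes each $t$-derivative of $F(u^*+th)(x)$ as a finite sum of these $H$ times smooth functions of $t$. All derivatives therefore vanish at $t=0$. By Lemma 1(1), $F(u)(x)=0$ for every $u\in E$. This holds for each $x\in B'$, so Lemma 1(3) gives $F=0$. ∎

### A.4 Proof of Theorem 1

We apply Lemma 4 to each channel of $G-\tilde G$. It remains to show that the stated inputs are probing.

#### The explicit input

Suppose $F(u^\circ)|_B=0$. Put $\varepsilon_k=\lambda_k^{-k}$, and let $v_k$ be the sum of the terms of (2) with index less than $k$. Since $\lambda_{k+1}=\lambda_k^{k+1}$, in each fixed $C^N$ we have
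$$
u^\circ-v_k=\varepsilon_k\cos(\lambda_k\omega_k\cdot x)\,\mathbf v_k+O(\varepsilon_k^2). \tag{10}
$$

**Step 1: Earlier terms contribute almost nothing at frequency $\lambda_k$.** Write a formula for $F$ without $\operatorname{Re}$. Let $F^s$ be obtained by replacing each coefficient $c(x)$ with $c(x+s)$. Each $\mathrm{Op}(p)$ loses finitely many derivatives, and each activation is holomorphic near the range of its arguments at $u^\circ$. So, for some $N$, the map $(s,v)\mapsto F^s(v)\in C(\mathbb T^d)$ is holomorphic and bounded near $(0,u^\circ)$ in the complex space $\mathbb C^d\times C^N$.

For real $s$,
$$
F(v_k)(x+s)=F^s\bigl(v_k(\cdot+s)\bigr)(x).
$$
The trigonometric polynomial $v_k$ has degree at most $k\lambda_{k-1}=o(\lambda_k^{1/4})$. Thus $v_k(\cdot+s)\to u^\circ$ in $C^N$, uniformly for complex $|s|\le2\lambda_k^{-1/4}$. Take Fourier coefficients in the last identity and continue analytically in $s$. For large $k$ this gives
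$$
\bigl|\widehat{F(v_k)}(n)\bigr|\le C\exp\bigl(-|n|\lambda_k^{-1/4}\bigr).
$$

Let $\varphi\in C_c^\infty(B)$ satisfy $|\hat\varphi(n)|\le Ce^{-|n|^{1/2}}$. Such functions are dense in $L^2(B)$, by convolution with a Gevrey bump. Splitting the Fourier convolution at $|n|=\lambda_k/2$ gives
$$
\int F(v_k)\,\varphi\,e_{-\lambda_k\omega_k}\,dx=O\bigl(e^{-\lambda_k^{1/3}}\bigr). \tag{11}
$$

**Step 2: Extract the coefficients.** Restrict to the infinitely many $k$ for which $(\omega_k,\mathbf v_k)$ is a given pair $(\omega,\mathbf v)$. By (10) and Taylor's formula, uniformly in $x$,
$$
F(v_k)=F(u^\circ)-\varepsilon_k\,dF(u^\circ)[\cos(\lambda_k\omega\cdot x)\mathbf v]+O(\varepsilon_k^2\lambda_k^{2N}).
$$
Insert this in (11), use $\varphi F(u^\circ)=0$, and divide by $\varepsilon_k$. Both $\varepsilon_k\lambda_k^{2N}$ and $\varepsilon_k^{-1}e^{-\lambda_k^{1/3}}$ are $O(\lambda_k^{-\infty})$. The negative-frequency half of the cosine also contributes $O(\lambda_k^{-\infty})$, by (7) and integration by parts. Hence
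$$
\int\varphi\,e_{-\lambda_k\omega}\,dF(u^\circ)[e_{\lambda_k\omega}\mathbf v]\,dx=O(\lambda_k^{-\infty}).
$$
By (7), $\int\varphi\,(X_{\omega,\nu}F)(u^\circ)\,dx=0$ for every $\nu$. Density of the $\varphi$ shows that $u^\circ$ is probing. This proves (a).

#### Random inputs

**Step 1: An exact zero forces finite rank.** Over a library there are countably many shapes of formulas for elements of $\mathcal N$. Each gives a family $F_\theta$, with $\theta$ in an open subset of some $\mathbb R^q$. The parameter collects the library parameters, the shifts $b_i$ and the coefficients of elements of $\mathcal C$. The value $F_\theta(u)(x)$ is jointly smooth in $\theta$ and any finitely many coordinates of $u$.

Fix one family, rational points $x_0,\dots,x_q$ and distinct indices $k_0,\dots,k_q$. Consider the event that some $\theta$ satisfies
$$
F_\theta(u)(x_i)=0\ \text{ for all }i,\qquad\det\bigl(dF_\theta(u)[h_{k_j}](x_i)\bigr)_{i,j}\ne0. \tag{12}
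$$
It suffices to treat real-valued families, since $\mathcal N$ is closed under real and imaginary parts. Exhausting the parameter set by compact sets shows that the event is an $F_\sigma$ subset of $E$.

Condition on all random coefficients except $t=(t_{k_0},\dots,t_{k_q})$. By the implicit function theorem, the solutions $(\theta,t)$ of (12) form a smooth manifold of dimension $q$. Its projection to $\mathbb R^{q+1}$ has Lebesgue measure zero. So the event has probability zero.

Discard these countably many events. Rational points are dense and the $h_k$ have dense span. Therefore, for each remaining input $u^*$, every $F\in\mathcal N$ and every ball $B$,
$$
F(u^*)|_B=0\quad\Longrightarrow\quad h\mapsto dF(u^*)[h]|_B\ \text{ has finite rank}.
$$
By density, its extension to $\mathcal O$ has finite rank as well.

**Step 2: Finite rank forces all coefficients to vanish.** Fix $\omega$ and a channel. Suppose that some $(X_{\omega,\nu}F)(u^*)$ is nonzero on $B$. Let $b$ be the one with largest $\nu$. In $L^2(B)$,
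$$
\lambda^{-\nu}dF(u^*)[e_{\lambda\omega}]=e_{\lambda\omega}b+o(1).
$$
This sequence converges weakly to zero, while its norm tends to $\|b\|_{L^2(B)}>0$. That is impossible in a finite-dimensional space. Thus $u^*$ is probing, which proves (b). ∎

### A.5 Proof of Corollary 1

Let $\Theta_0\subset\Theta^2$ be the open set of pairs with $G_\theta\ne G_{\theta'}$. Suppose that the pairs in $\Theta_0$ whose outputs agree at $x_1,\dots,x_j$ are covered by countably many connected analytic submanifolds of $\Theta_0$, of dimension at most $2q-j$. This holds for $j=0$.

Choose one pair on each submanifold. By Theorem 1, its two outputs differ on a dense open subset of $B$. Baire's theorem gives a point $x_{j+1}\in B$ at which the outputs differ for all the chosen pairs. On each submanifold, agreement at $x_{j+1}$ is then a nontrivial analytic equation. Its solutions are covered by countably many connected analytic submanifolds of smaller dimension. After $2q+1$ steps no pair remains.

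Now let $Z=\{(\theta,\theta')\in K^2:\delta(\theta,\theta')=0\}$. We use the Łojasiewicz inequality in this form: if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\tau$ for some $C,\tau>0$ (Bierstone & Milman, 1988, Theorem 6.4). It gives $\operatorname{dist}(\cdot,Z)\le C\delta^\tau$ on $K^2$.

The function $G_\theta(u)(x)-G_{\theta'}(u)(x)$ vanishes on $Z$. By the chain rule it is Lipschitz on $K^2$, uniformly for $u\in\mathcal B$ and $x\in Q$. The estimate follows. ∎

### A.6 Proof of Theorem 2

Let $\mu_j$ and $\pi_j$ be the order and principal symbol of $p_j$. Put $M_j=\mu_1+\dots+\mu_j$ and $M_0=0$, and use tildes for the second chain.

The principal symbol of a nonzero real admissible symbol is nonzero on a dense open set of $(x,\xi)$. This follows from analyticity, together with $\pi(x,-\xi)=\overline{\pi(x,\xi)}$ when $d=1$. Choose $\omega\in\mathbb Z^d\setminus\{0\}$ such that no $\pi_j(\cdot,\omega)$ or $\tilde\pi_j(\cdot,\omega)$ vanishes identically.

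By Lemma 1(3), each nonzero element of $\mathcal N$ is nonzero on a dense open subset of $E\times\Omega$. We work on a small open product set $\mathcal V$ of pairs $(u,x)$, shrunk as needed, on which the finitely many nonzero quantities used below do not vanish. An identity on $\mathcal V$ can be differentiated in $u$, so any $X\in\mathcal X$ can be applied to it.

**Step 1: Orders of the hidden states.** By (4) and induction, the expansions of $z_j$ and $a_j$ have no exponent above $M_j$. In every lattice direction $\omega'$,
$$
X_{\omega',M_j}z_j=\prod_{i\le j}\pi_i(x,\omega')\prod_{i<j}\partial_z\Phi_i,\qquad X_{\omega',M_j}a_j=\partial_z\Phi_j\cdot X_{\omega',M_j}z_j. \tag{13}
$$
These are nonzero for $\omega'=\omega$. Indeed, suppose this is known for $a_{j-1}$. Then the matrix of $(X_{\omega,M_j},X_{\omega,M_{j-1}})$ on $(z_j,a_{j-1})$ is triangular with nonzero diagonal. So $u\mapsto(z_j,a_{j-1})(u)(x)$ is a submersion on $\mathcal V$, and its image is open. Every nonzero analytic function of this pair is therefore nonzero as an operator. In particular this applies to $\partial_z\Phi_j$.

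**Step 2: Recover the last hidden state.** Write the common output as
$$
f=\Phi(z,a)=\tilde\Phi(\tilde z,\tilde a),\qquad z=\mathrm{Op}(p)a,\quad \tilde z=\mathrm{Op}(\tilde p)\tilde a.
$$
Step 1 gives $M_L=\tilde M_{\tilde L}$. Put $X=X_{\omega,M_L}$. All layer orders are positive, so (13) gives $Xa=X\tilde a=X^2z=X^2\tilde z=0$. Hence
$$
\frac{\Phi_{zz}}{\Phi_z^2}(z,a)=\frac{X^2f}{(Xf)^2}=\frac{\tilde\Phi_{zz}}{\tilde\Phi_z^2}(\tilde z,\tilde a).
$$
Using $(f,a)$ and $(f,\tilde a)$ as local coordinates, write this as $\kappa(f,a)=\tilde\kappa(f,\tilde a)$.

Suppose $\Phi$ is curved. Then $\partial_a\kappa\neq0$ on $\mathcal V$, so $a=S(f,\tilde a)$ for a local analytic function $S$. Applying $X$ gives $\partial_fS=0$ on the open range of $(f,\tilde a)$. Since $da\ne0$, we can invert the resulting function of $\tilde a$:
$$
\tilde a=\vartheta(a),\qquad \vartheta'\ne0. \tag{14}
$$
Comparing expansions gives $M_{L-1}=\tilde M_{\tilde L-1}$. Thus $p$ and $\tilde p$ have the same order $\mu$, and $L=1$ if and only if $\tilde L=1$. If $\Phi$ is not curved, the hypotheses give $L=\tilde L=1$ directly. Whenever $L=1$, (14) holds with $\vartheta(a)=a$.

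Solving $\tilde\Phi(\tilde z,\vartheta(a))=\Phi(z,a)$ expresses $\tilde z$ as an analytic function of $(z,a)$. Since $X^2\tilde z=0$, this function is affine in $z$:
$$
\tilde z=b_1(a)z+b_0(a). \tag{15}
$$

**Step 3: Compare the symbols.** Differentiate (14) and (15) in $u$. The expansion (4) is local in $x$. Therefore, on $\mathcal V$, the composition
$$
\bigl(\mathrm{Op}(\tilde p)\circ\vartheta'(a)-b_1(a)\mathrm{Op}(p)-b_1'(a)z-b_0'(a)\bigr)\circ da
$$
has zero symbol expansion. By (13), the leading symbol of $da$ is nonzero in a cone around $\omega$. Leading symbols multiply, so the first factor has no nonzero homogeneous term in that cone. Explicitly,
$$
\sum_\gamma\frac1{\gamma!}\,\partial_\xi^\gamma\tilde p\;D_x^\gamma[\vartheta'(a)]\ \sim\ b_1(a)p+b_1'(a)z+b_0'(a). \tag{16}
$$
In degree $\mu$ this reads $\vartheta'(a)\tilde\pi=b_1(a)\pi$. At fixed $x$, varying $u$ moves $a$ through an interval. Hence $b_1=\alpha\vartheta'$ and $\tilde\pi=\alpha\pi$ locally, for a real constant $\alpha\ne0$.

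**Step 4: The change of variable is linear.** Assume $L\ge2$. The terms of degree $\mu-1$ in (16), evaluated at $\xi=\omega$, show that
$$
\alpha\,\vartheta''(a)\bigl(-i\nabla_\xi\pi(x,\omega)\cdot\nabla a-\mathbf 1_{\mu=1}\,z\bigr)
$$
is a function of $(x,a)$ alone. The derivation $X_{\omega',M_{L-1}+1}$ kills every such function. Applying it gives
$$
\vartheta''(a)\,\bigl(\nabla_\xi\pi(x,\omega)\cdot\omega'-\mathbf 1_{\mu=1}\,\pi(x,\omega')\bigr)\,X_{\omega',M_{L-1}}a=0.
$$
If $\mu\ne1$, take $\omega'=\omega$. By Euler's identity the middle factor is $\mu\pi(x,\omega)\ne0$. If $\mu=1$, the middle factor is nonzero on an open conic set of $(x,\omega')$ with $x$ in our neighborhood, because $\pi$ is analytic in $x$ and not linear in $\xi$. By (13), that set contains a point with a lattice direction at which the last factor is also nonzero.

In both cases $\vartheta''$ vanishes on an interval, so $\vartheta$ is affine. Lemma 1(3) extends (14) to all $u$ and $x$. Both hidden states vanish at $u=0$, so $\tilde a=sa$ with $s\neq0$. For $L=1$ this holds with $s=1$.

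**Step 5: Remove the layer.** Now (16) says $s(\tilde p-\alpha p)\sim b_0'(a)$. The left side does not depend on $u$, so $b_0'=s\beta$ is constant. The real admissible symbol $\tilde p-\alpha p-\beta$ then has zero expansion on an open conic set. By the density statement at the start of this proof, it is zero. Consequently
$$
\tilde\Phi\bigl(s(\alpha z+\beta a),sa\bigr)=\Phi(z,a)
$$
on an open set of $(z,a)$, and hence on $\mathbb R^2$. This is (3) for the last layer.

If $L\ge2$, remove the last layer of both chains and divide the new final activation of $\tilde G$ by $s$. The shorter chains are equal and satisfy the same hypotheses. Induction gives $L=\tilde L$ and (3) for every layer. ∎
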